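# One Size Fits All: The Complexity of Traffic Aware Virtual Machine Placement with Few Request Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cloud tenants request groups of virtual machines (VMs) from a short list of sizes. A request that is split across physical machines (PMs) incurs a network cost. Li, Wu, Tang and Lu gave optimal placements for a single request size. Bin packing, where nothing is split, is solvable in polynomial time for any fixed number of sizes, even when sizes and multiplicities are written in binary. We show that traffic aware placement behaves differently under the same encoding, even on identical PMs. With one request size, the placement given by the Euclidean algorithm is optimal for all concave costs at once. With three sizes, finding an optimal placement is NP-hard for every strictly concave cost, including the number of separated VM pairs. For the entropy cost, two sizes that differ by one VM already make the optimal cost #P-hard to compute within an additive error of 1. Under that cost, every optimal placement can need superpolynomially many distinct piece sizes. The hard instances consist of at most eight integers. The two costs of Li et al. that only count pieces remain polynomial for every fixed number of sizes.**

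***Index Terms*—Bin packing, concave cost, Euclidean algorithm, high multiplicity, minimum-entropy coupling, virtual machine placement.**

## I. Introduction

A cloud provider pays for the PMs it runs (*PM-cost*) and for the traffic between them (*N-cost*). Running few PMs forces some requests to be split into *pieces*, and the pieces of one request must then communicate over the network. Li, Wu, Tang and Lu [13] modeled this conflict with three cost functions. They solved the *homogeneous* case, in which all requests have the same size, by a recursion that follows the Euclidean algorithm. They also proved that the *heterogeneous* case is NP-hard.

Their hardness proof needs an unbounded number of different sizes, whereas their experiments use seven. It is therefore natural to ask whether exact optimization extends from one size to a few. For bin packing it does. Goemans and Rothvoss [7] solve every instance with a fixed number of sizes in time polynomial in the number of *bits* of the sizes and multiplicities. Moreover, with $d$ sizes some optimal packing uses at most $2^d$ different bin configurations [5].

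Splitting changes the answer, because it creates sizes that are absent from the input. For example, place eight requests of five VMs on five PMs with eight slots each. The recursion of [13] produces pieces of sizes 5, 3, 2 and 1, which are the successive divisors in the Euclidean algorithm. We prove that every strictly concave cost *forces* these sizes. Two integers with a suitable continued fraction therefore unfold into a long list of numbers under our control, and one or two further request sizes turn that list into a hard problem.

Throughout, the PMs are identical and all numbers are written in binary. Our contributions are as follows.

(1) For one request size, the Euclidean placement minimizes every concave cost (Theorem 4). The provider need not know which concave communication model its tenants share.

(2) For three request sizes, the problem is NP-hard for every strictly concave cost (Theorem 7). This includes the all-to-all model of [13].

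(3) For two request sizes $R$ and $R+1$, the optimal entropy cost is #P-hard to compute within additive error 1 (Theorem 10). For this cost, one size is thus the exact limit of tractability unless P = NP. There are also $\ell$-bit instances in which every optimal placement has $2^{\Omega(\sqrt{\ell})}$ distinct piece sizes (Corollary 13).

(4) The two piece-counting costs of [13] are polynomial for every fixed number of sizes (Theorem 6). For one size, the optimal total cost is convex in the number of PMs (Theorem 14).

The hardness results use exponentially large numbers and concern exact or nearly exact optimization. They do not rule out approximation schemes, or fast algorithms for small capacities.

Section II states the problem. Sections III and IV treat the homogeneous and heterogeneous cases, and Section V adds the PM-cost. Section VI works through two instances. Section VII reviews related work, and Section VIII concludes.

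## II. Problem Statement

### A. Problem Description

There are $m$ PMs of capacity $c$ and $n$ requests of positive integer sizes $r_i\le c$, with $\sum_i r_i\le mc$. The instance is *tight* if $\sum_i r_i=mc$. When there are $d$ distinct request sizes, the input lists these sizes, their multiplicities, $c$ and $m$. It thus consists of $2d+2$ integers.

A *placement* is a nonnegative integer matrix $x$ with row sums $r_i$ and column sums at most $c$. Its positive entries are its *pieces*. Their multiset, listed by size and multiplicity, is its *histogram*. We call requests and PMs *nodes*, and view the pieces as edges of a bipartite graph on the nodes.

*Definition 1:* Let $f$ be concave on the nonnegative integers, with $f(0)=0$. The placement problem for $f$ is to minimize
$$N_f(x)=\sum_{i,j}f(x_{ij})-\sum_i f(r_i).$$

### B. Cost Function

Let $K_i$ be the number of pieces of request $i$. The first three costs below are from [13].

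*Centralized model (CCF):* $\sum_i K_i$. This is $n+N_f$, where $f(x)=1$ for $x>0$.

*Distributed model (DCF):* $\sum_i K_i^2$. Theorem 6 reduces it to CCF.

*Enhanced distributed model (E-DCF):* the number of VM pairs that belong to the same request and lie on different PMs. This is $N_f$ with $f(x)=-x^2/2$. In [13] an unsplit request is charged 1 instead of 0. Our hardness result holds under either convention.

*Entropy model (ECF):* $\sum_{i,j}x_{ij}\ln(r_i/x_{ij})$. This is $N_f$ with $f(x)=-x\ln x$. Up to a constant factor, it counts the links that are cut when a request communicating along a hypercube is divided into subcubes. On tight instances, minimizing it is the minimum-entropy coupling problem.

### C. Thresholds and Groups

For a histogram $E$, write $f(E)=\sum_{x\in E}f(x)$ and $G_t(E)=\sum_{x\in E}(x-t)_+$. We use the same notation for placements. For integers $t\ge1$, put
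$$\kappa_t=2f(t)-f(t-1)-f(t+1)\ge0.$$
We call $f$ *strictly concave* if every $\kappa_t$ is positive. The first lemma is the classical majorization inequality [16].

*Lemma 1:* If $E$ and $E'$ have the same sum, then
$$f(E')-f(E)=\sum_{t\ge1}\kappa_t\,\big(G_t(E)-G_t(E')\big).$$
If also $G_t(E)=G_t(E')$ for all $t\ge1$, then $E=E'$.

*Proof:* Sum the identity $f(x)=f(1)x-\sum_{t\ge1}\kappa_t(x-t)_+$ over each histogram. For the second claim, the multiplicity of $s\ge1$ is $G_{s-1}-2G_s+G_{s+1}$, and $G_0$ is the sum. ■

A *group* is a nonempty set $S$ of nodes. Let $\mathrm{dem}(S)$ be the total size of its requests and $\mathrm{cap}(S)$ the total capacity of its PMs. Its *value* is
$$v_t(S)=\min\{\mathrm{dem}(S),\mathrm{cap}(S)\}-t(|S|-1).$$
Let $U_t$ be the largest total value of a partition of all nodes into groups.

*Lemma 2:* (a) Every placement satisfies $G_t(x)\le U_t$. (b) Removing a node of size $b\ge t$ from a group lowers its value by at most $b-t$, where an emptied group has value 0.

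*Proof:* (a) Consider the graph formed by the pieces larger than $t$. A component $S$ has at least $|S|-1$ edges, and their total size is at most $\min\{\mathrm{dem}(S),\mathrm{cap}(S)\}$. So it contributes at most $v_t(S)$ to $G_t(x)$.

(b) A singleton has value 0. In a larger group, the minimum drops by at most $b$ and $|S|$ drops by 1. ■

## III. Homogeneous Case

### A. Optimality for All Concave Costs

Algorithm 1 is the recursive placement of [13], written symmetrically in requests and PMs. The size of a node is its remaining demand or capacity.

> **Algorithm 1** $\mathrm{Euclid}(p,a;\,q,b)$
>
> **Input:** $p\ge1$ nodes of size $a$ on one side, and $q\ge1$ nodes of size $b$ on the other.
>
> 1. If $a<b$, exchange the names of the two sides.
> 2. If $b=0$, stop.
> 3. Form $\min\{p,q\}$ disjoint pairs with one node from each side, and join each pair by a piece of size $b$.
> 4. If $q>p$, call $\mathrm{Euclid}(p,a-b;\,q-p,b)$.

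The algorithm stops when one side is exhausted. The difference between remaining capacity and remaining demand never changes, so $\mathrm{Euclid}(m,c;n,r)$ places every request. Consecutive steps with the same $b$ can be merged by division. The histogram is therefore computable in polynomial time.

*Lemma 3:* For any input to Algorithm 1 and any $t\ge1$, the resulting histogram $E$ satisfies $U_t\le G_t(E)$.

*Proof:* We use induction on $a+b$. Assume $a\ge b$, and call the nodes of the two sides *large* and *small*. A group with $i$ large and $j$ small nodes has value at most $j(b-t)_+$. Hence $U_t\le q(b-t)_+$, which proves the claim if $b\le t$ or $q\le p$.

Now let $b>t$ and $q>p$, and take an optimal partition. Suppose some group has $j<i$. Then another group has more small nodes than large ones. Move one small node from the second group to the first. The first gains exactly $b-t$, because $(j+1)b\le ia$. The second loses at most $b-t$ by Lemma 2(b). Each move decreases the sum of $(i-j)_+$ over the groups, so we may assume $j\ge i$ in every group.

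The value of such a group equals
$$i(b-t)+\Big[\min\{i(a-b),(j-i)b\}-t(j-1)\Big].$$
The bracket is the value of a group with $i$ nodes of size $a-b$ and $j-i$ nodes of size $b$. These new groups partition the input of the recursive call. The terms $i(b-t)$ sum to $p(b-t)$, which is the contribution of step 3 to $G_t(E)$. The induction hypothesis completes the proof. ■

*Theorem 4:* With one request size, Algorithm 1 minimizes $N_f$ for every concave $f$. If $f$ is strictly concave, every optimal placement has the same histogram as Algorithm 1.

*Proof:* Lemmas 2(a) and 3 give $G_t(x)\le G_t(E)$ for every placement $x$ and every $t\ge1$. Apply Lemma 1. ■

### B. Solution Structure

For coprime $r$ and $c$, the *base instance* $(r,c)$ has $c$ requests of size $r$ and $r$ PMs of capacity $c$. We allow $r>c$ in base instances, which serve only as building blocks.

*Lemma 5:* On a base instance, the pieces of Algorithm 1 form a spanning tree. Up to renaming nodes, no other placement has the same histogram.

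*Proof:* At every stage there are $b$ nodes of size $a$ and $a$ nodes of size $b$, where $a\ge b$ are coprime. The last step joins two nodes of size 1. Every earlier piece attaches a newly exhausted node to a surviving node. So the pieces form a spanning tree.

The histogram has $b\lfloor a/b\rfloor$ pieces of its largest size $b$. A large node holds at most $\lfloor a/b\rfloor$ of them, so it holds exactly that many. Each such piece exhausts a small node. These pieces are therefore forced up to renaming, and all surviving nodes on one side carry isomorphic subtrees. Remove the pieces and repeat the argument. ■

## IV. Heterogeneous Case

### A. Centralized and Distributed Model Cost Functions

We use the following theorem of Goemans and Rothvoss [7]. Let $\mathcal P$ and $\mathcal Q$ be rational polytopes in a fixed dimension. In polynomial time, one can find a nonnegative integer combination of integer points of $\mathcal P$ that lies in $\mathcal Q$, or decide that none exists.

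*Theorem 6:* For every fixed number $d$ of request sizes, the optimal CCF and DCF costs are computable in polynomial time. They satisfy $\mathrm{OPT}_{\rm DCF}=3\,\mathrm{OPT}_{\rm CCF}-2n$.

*Proof:* Let $g^*$ be the largest number of groups in a partition where every group has $\mathrm{dem}\le\mathrm{cap}$. The components of a placement form such a partition, so every placement has at least $n+m-g^*$ pieces. Conversely, filling the PMs of a group $S$ one after another uses at most $|S|-1$ pieces. Hence $\mathrm{OPT}_{\rm CCF}=n+m-g^*$.

Since $r_i\le c$, this filling has $K_i\in\{1,2\}$. Every positive integer $K$ satisfies $K^2\ge3K-2$, with equality for $K\in\{1,2\}$. This gives the identity.

Let the distinct sizes be $R_1,\dots,R_d$, with multiplicities $n_1,\dots,n_d$. To test whether $g^*\ge g_0$, apply [7] to
$$\mathcal P=\Big\{(z,k,1): 0\le z_h\le n_h,\ 1\le k\le m,\ \sum_h R_hz_h\le ck\Big\},$$
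$$\mathcal Q=\{(n_1,\dots,n_d,m,g): g_0\le g\le m\}.$$
Binary search finds $g^*$. ■

### B. Enhanced Distributed Model Cost Function

A single reduction handles E-DCF and every other strictly concave cost.

*Theorem 7:* A polynomial-time map sends each instance of PARTITION to a tight placement instance with three request sizes, together with a histogram $E^*$, such that the following holds for every strictly concave $f$. The minimum of $\sum_{i,j}f(x_{ij})$ equals $f(E^*)$ if the PARTITION instance is solvable, and exceeds $f(E^*)$ otherwise.

Hence, with three sizes, computing the histogram of an optimal placement is NP-hard for every strictly concave $f$. Deciding whether the optimal E-DCF cost is at most a given integer is also NP-hard.

The idea is to make one PM of a base instance contain the PARTITION numbers, modulo some $M$, as its pieces. We then replace that PM by two PMs whose free space is flexible in steps of $M$.

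**The base instance.** Take an instance of the NP-complete problem PARTITION [6]. Multiply its numbers by 4 and add two copies of 1. This gives $w_0,\dots,w_L$, where $w_0=w_L=1$ and the other numbers are even. Write their total as $2\tau$. Since $\tau$ is odd, a subset with sum $\tau$ contains exactly one copy of 1. Such a subset exists exactly when the original instance is solvable.

Let $M$ be the least power of two above $2\tau$. Put $y_0=s_0=1$. For $i=1,\dots,L$, define
$$y_i=q_is_{i-1}+y_{i-1},\qquad s_i=s_{i-1}+y_i,$$
where $q_i\in\{1,\dots,M\}$ is chosen so that $y_i\equiv w_i\pmod M$. The choice is possible because $s_{i-1}$ is odd. All these numbers have $O(L\log M)$ bits. Also $s_i=y_0+\dots+y_i$ and $s_{i-1}<y_i<s_i$.

Finally put
$$u=s_L,\qquad q_{L+1}=1,\qquad r=y_{L+1}=s_L+y_L.$$
Since $y_L>1$ and $y_L\equiv1\pmod M$, we have $M<u<r$.

Run Algorithm 1 on the base instance $(r,u)$, and call its histogram $E$. For $i=L,\dots,1$, the run reaches a stage with $s_i$ requests of size $y_{i+1}$ and $y_{i+1}$ PMs of size $s_i$. From there it creates $q_{i+1}s_i$ pieces of size $s_i$, and then $y_i$ pieces of size $y_i$. It ends with $y_1$ pieces of size 1. In particular, some PM holds exactly the pieces $y_L,\dots,y_1,y_0$.

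*Lemma 8:* Divide $E$ into $r$ bins, each of load $u$. Then the sum of any set of pieces from one bin is a subset sum of $y_0,\dots,y_L$.

*Proof:* Insert the pieces in decreasing order. Suppose that $y_{i+1}$ bins are unfinished, each holding $y_L,\dots,y_{i+1}$ and having free space $s_i$. This holds initially, with $i=L$.

For $i\ge1$, the pieces of size $s_i$ finish $q_{i+1}s_i$ bins and leave $y_i$ bins. Since $y_i>s_i/2$, each remaining bin receives exactly one of the $y_i$ pieces of size $y_i$. This restores the hypothesis for $i-1$.

Every bin therefore consists of $y_L,\dots,y_{i+1},s_i$ for some $i\ge0$. The claim follows from $s_i=y_0+\dots+y_i$. ■

**The instance with three sizes.** Define
$$J=\frac{u-2\tau}{M},\qquad P=4r^2-M,\qquad C=\tau+r(J+1)P,$$
$$F=C-u,\qquad H=\frac{2C-JP-u}{r}.$$
The number $J$ is a positive integer, because $u\equiv2\tau\pmod M$ and $2\tau<M<u$. The number $H$ is a positive integer, because its numerator is positive and congruent to $2\tau+JM-u=0$ modulo $r$.

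There are $r+1$ PMs of capacity $C$, and the following requests:

- $r-1$ *fillers* of size $F$;
- $J$ requests of size $P$;
- $H+u$ requests of size $r$.

The instance is tight. Let $E^*$ consist of $E$ together with $r-1$ pieces of size $F$, $J$ pieces of size $P$, and $H$ pieces of size $r$. Its sum is the total demand.

*Lemma 9:* Every placement of this instance satisfies $G_t(x)\le G_t(E^*)$ for all $t\ge1$.

*Proof:* A request of size $R$ contributes at most $(R-t)_+$ to $G_t(x)$. This proves the claim for $t\ge r$. Let $t<r$, and take a partition of value $U_t$. Write $e(S)=\mathrm{dem}(S)-\mathrm{cap}(S)$.

First, every group has $e(S)<r(r+1)$. Suppose otherwise. The numbers $e(S)$ sum to zero, and at most $r+1$ of them are negative, since such a group contains a PM. So some group $S'$ has $-e(S')\ge r$. Merging $S$ and $S'$ would increase the total value by $\min\{e(S),-e(S')\}-t>0$, a contradiction.

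A group with more fillers than PMs has $e(S)\ge C-r^2$. A group with equally many fillers and PMs that contains a request of size $P$ has $e(S)\ge P-r^2$. Both bounds are at least $r(r+1)$, so neither kind of group occurs.

Call a group *ordinary* if it has equally many fillers and PMs. There are two more PMs than fillers, so one or two groups are not ordinary. Let $S_*$ be their union. It has $k$ fillers and $k+2$ PMs for some $k$, and it contains all requests of size $P$. The total value of these one or two groups is at most
$$v_*=\min\{\mathrm{dem}(S_*),\mathrm{cap}(S_*)\}-t(|S_*|-2),$$
where $\mathrm{cap}(S_*)=kF+JP+Hr+(k+1)u$.

While $S_*$ has fewer than $H$ requests of size $r$, move one into it from an ordinary group. This raises $v_*$ by $r-t$, and lowers the value of the other group by at most $r-t$. We may thus assume that $S_*$ has $H+j$ requests of size $r$, with $j\ge0$.

Let $v'(j,k)=\min\{jr,ku\}-t(j+k-1)$ be the value of a group with $j$ requests and $k$ PMs in the base instance. Substitution gives
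$$v_*=k(F-t)+J(P-t)+H(r-t)+v'(j,k+1).$$
An ordinary group with $k'$ PMs and $j'$ requests of size $r$ has value $k'(F-t)+v'(j',k')$.

The pair $(j,k+1)$ and the pairs $(j',k')$ describe a partition of the $u$ requests and $r$ PMs of the base instance. By Lemma 3, their $v'$-values sum to at most $G_t(E)$. Hence
$$U_t\le(r-1)(F-t)+J(P-t)+H(r-t)+G_t(E)=G_t(E^*).$$
Lemma 2(a) completes the proof. ■

*Proof of Theorem 7:* By Lemmas 1 and 9, every placement has $\sum f(x_{ij})\ge f(E^*)$, with equality exactly when its histogram is $E^*$. We show that such a placement exists exactly when some subset of the $w_i$ has sum $\tau$.

Suppose $\sum_{i\in I}w_i=\tau$, and put $z=\sum_{i\in I}y_i$. Both $z$ and $u-z$ are nonnegative and congruent to $\tau$ modulo $M$. Hence
$$z=\tau+jM,\qquad u-z=\tau+(J-j)M$$
for some $0\le j\le J$.

Start from the Euclidean placement of the base instance, and select a PM holding $y_0,\dots,y_L$. Add a filler to each of the other $r-1$ PMs. Replace the selected PM by two PMs. The first receives the pieces indexed by $I$, $j$ requests of size $P$, and $(C-z-jP)/r$ whole requests of size $r$. The last number is a nonnegative integer, since $C\equiv\tau$ and $P\equiv-M$ modulo $r$. The second PM is filled in the same way, using the complement of $I$ and $J-j$. Together they take $H$ whole requests of size $r$, so the histogram is $E^*$.

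Conversely, suppose a placement has histogram $E^*$. Every PM is full. Since $F>C/2$, the pieces of size $F$ lie on $r-1$ different PMs. The remaining space on each is $u<r$, so it is filled by pieces of $E$. The other two PMs together hold pieces of $E$ of total size $u$. Regard those pieces as one bin in Lemma 8.

Let one of these two PMs hold $j$ pieces of size $P$, and pieces of $E$ of total size $z$. Then
$$z\equiv C-jP\equiv\tau+jM\pmod r.$$
Both $z$ and $\tau+jM$ lie in $[0,u]$, so they are equal. By Lemma 8, $z=\sum_{i\in I}y_i$ for some $I$. Thus $\sum_{i\in I}w_i\equiv\tau\pmod M$, and $M>2\tau$ makes this an equality. ■

To cover the convention of [13] for unsplit requests, multiply all request sizes and the capacity by $n+1$. A concave minimum is attained at a vertex of the transportation polytope, so the optimal E-DCF cost is multiplied by $(n+1)^2$. The gap between the two cases is then at least $(n+1)^2$, while the convention changes any cost by at most $n$.

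### C. Entropy Model Cost Function

*Theorem 10:* Computing the optimal ECF cost within additive error 1 is #P-hard under Turing reductions. This holds for tight instances whose request sizes are two consecutive integers.

The idea is to scale up a base instance and give some requests one extra VM. The optimal placement keeps the Euclidean tree, and it only remains to choose where the longer requests sit in that tree. We build the tree so that the prices of almost all positions are, up to a common shift, the subset sums of a given list.

Let $w_1,\dots,w_L$ be positive integers, with $L\ge2$ and total $V$. Counting the subsets whose sum is at most a given bound is #P-hard (see [4]). By binary search, it suffices to compute the $k$th smallest of the $2^L$ subset sums, counted with multiplicity, for any given $k$.

**The base instance.** Put
$$B=2^{L+4}V^2,\qquad A_0=B,\qquad A_i=\lfloor B/w_i\rfloor\quad(1\le i\le L).$$
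Every $A_i$ is at least $A:=B/V$. Starting from $a_L=b_{L+1}=1$, define for $i=L,\dots,1$
$$b_i=(A_i+1)a_i+b_{i+1},\qquad a_{i-1}=2b_i-a_i.$$
Then $a_i<b_i-a_i<b_i<a_{i-1}$. Let $r=a_0$ and $c=A_0a_0+b_1$. The base instance $(r,c)$ has $n=c$ requests and $m=r$ PMs. These numbers have $O(L\log B)$ bits, and
$$Bm\le n\le(B+1)m,\qquad m\ge4A_1A_2\ge256B.\tag{1}$$

Algorithm 1 first gives each PM $A_0$ whole requests. It then runs through $L$ rounds. At the start of round $i$, the surviving nodes have size $b_i$ on one side and $a_{i-1}$ on the other. Let $X_i$ and $Y_i$, respectively, be the trees of pieces rooted at such nodes. Thus $X_1$ is a PM with $A_0$ requests, and $Y_1$ is a single request. Round $i$ builds three trees, always joining root to root:

- $Z_i$ is $Y_i$ with one copy of $X_i$ attached by a piece of size $b_i$.
- $Y_{i+1}$ is $X_i$ with one copy of $Z_i$ attached by a piece of size $b_i-a_i$.
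- $X_{i+1}$ is $Z_i$ with $A_i$ copies of $Y_{i+1}$ attached by pieces of size $a_i$.

The final tree $T$ joins $X_{L+1}$ and $Y_{L+1}$ by a piece of size 1.

Assign *prices* $\pi$ to the nodes of $T$ so that every piece, of size $x_e$, satisfies
$$\pi(\text{its request})-\pi(\text{its PM})=-\ln x_e.$$
Put $D_i=\ln\big(b_i/(b_i-a_i)\big)$. Since $A_i\le(b_i-a_i)/a_i\le A_i+1$, we have $1/(A_i+2)\le D_i\le1/A_i$. It follows that $|BD_i-w_i|\le2w_i^2/B$. For every $I\subseteq\{1,\dots,L\}$, therefore,
$$\Big|B\sum_{i\in I}D_i-\sum_{i\in I}w_i\Big|\le\frac{2V^2}{B}\le\frac1{32}.\tag{2}$$

Let $\Theta_k$ be the $k$th smallest subset sum of the $D_i$, so that $\Theta_1=0$. Let $\gamma_k=(2k-1)B/2^{L+1}$, which is an integer smaller than $B$. Rank the requests of $T$ by increasing price.

*Lemma 11:* There is a constant $\pi_0$ such that, for $1\le k\le2^L$, all requests of ranks $\gamma_km+1,\dots,(\gamma_k+1)m$ have price $\pi_0+\Theta_k$.

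*Proof:* We first define *regular* requests. All requests of $X_1$ are regular. In $X_{i+1}$, each of the $A_i$ attached copies of $Y_{i+1}$ contains two copies of $X_i$. The regular requests of $X_{i+1}$ are the regular requests of these $2A_i$ copies. The regular requests of $T$ are those of $X_{L+1}$, and their number is $g=A_0\prod_{i=1}^L2A_i$.

The roots of the two copies of $X_i$ in $Y_{i+1}$ are joined by a path with pieces $b_i-a_i$ and $b_i$. Their prices therefore differ by $D_i$. The $A_i$ copies of $Y_{i+1}$ in $X_{i+1}$ all have the same root price.

Label a regular request by the set $I$ of rounds in which it lies in the more expensive copy. Its price is $\pi_0+\sum_{i\in I}D_i$ for a constant $\pi_0$. Each label belongs to exactly $g/2^L$ regular requests.

Next, few requests are irregular. Let $|\cdot|$ count requests. We have $|Y_i|\le|X_i|/A$, and
$$|X_{i+1}|\le(A_i+1)|Y_{i+1}|=(A_i+1)\big(2|X_i|+|Y_i|\big)\le2A_i(1+1/A)^2|X_i|.$$
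Hence $n\le(1+1/A)^{2L+1}g$. In $T$, and likewise in each $X_i$, the irregular fraction is at most $\eta=(2L+1)/A$. Since $L\le V$,
$$\eta+1/B\le2^{-L-2}.$$

Let $j$ be one of the stated ranks. By (1), $j/n$ is within $1/B$ of $\gamma_k/B=(k-\frac12)2^{-L}$. Consequently,
$$(k-1)g/2^L<j-(n-g)\qquad\text{and}\qquad j\le kg/2^L.$$
The $j$th smallest price overall lies between the $(j-(n-g))$th and the $j$th smallest regular prices. Both equal $\pi_0+\Theta_k$. ■

**The instances with two sizes.** Let $K=n^9$. For an integer $0\le\gamma\le B$, the instance $\mathcal I_\gamma$ has $m$ PMs of capacity $Kc+\gamma$. It has $\gamma m$ *long* requests of size $Kr+1$, and $n-\gamma m$ requests of size $Kr$. It is tight.

*Lemma 12:* There are reals $\alpha$ and $\beta$, independent of $\gamma$, with the following properties.

(a) For every set $\Lambda$ of $\gamma m$ request positions in $T$, there is a unique placement of $\mathcal I_\gamma$ on $T$ with the long requests at $\Lambda$. Its ECF cost is within $2n^{-6}$ of $\alpha+\beta\gamma+\sum_{i\in\Lambda}\pi(i)$.

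(b) Up to renaming nodes, every optimal placement of $\mathcal I_\gamma$ has this form.

*Proof:* Let $f(x)=-x\ln x$. On any spanning tree of the complete bipartite graph, the row and column sums determine the entry of each edge $e$. Delete $e$ and take the component containing its request end. The entry is the demand minus the capacity of that component.

For $\mathcal I_\gamma$ this entry is $Kx_e+\Delta_e$, where $x_e$ is the corresponding integer for the base instance. The term $\Delta_e$ is the number of long requests in the component minus $\gamma$ times its number of PMs. Thus $|\Delta_e|\le\gamma m\le n$.

If all entries are nonnegative, the identity $f(Ky)=Kf(y)-Ky\ln K$ shows that the cost is
$$K\sum_ef(x_e+\Delta_e/K)\ +\ \text{an affine function of }\gamma.\tag{3}$$
The affine function depends neither on the tree nor on the positions of the long requests.

(a) On $T$ every $x_e\ge1$, so all entries are positive. We have $|f''|\le2$ on $[\frac12,\infty)$. By Taylor's theorem, $Kf(x_e+\Delta_e/K)$ is within $\Delta_e^2/K\le n^{-7}$ of
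$$Kf(x_e)-(1+\ln x_e)\Delta_e.$$
There are fewer than $2n$ edges, so the total error is at most $2n^{-6}$.

The $\Delta_e$ sum to 1 at a long request, to 0 at any other request, and to $\gamma$ at a PM. Hence
$$-\sum_e(1+\ln x_e)\Delta_e=-\gamma m+\sum_{i\in\Lambda}\pi(i)-\gamma\sum_{\text{PMs }j}\pi(j).$$
This proves (a).

(b) The cost is strictly concave on the transportation polytope, whose vertices are integral. So every optimal placement is a vertex, and its pieces lie in a spanning tree. Write its entries as $Kx_e+\Delta_e$. They are nonnegative and $K>n$, so every $x_e\ge0$. Thus $x$ is a placement of the base instance.

Since $|\Delta_e/K|\le n^{-8}$, we have
$$|f(x_e+\Delta_e/K)-f(x_e)|\le n^{-4}.$$
For $x_e=0$ this follows from $0\le f(\delta)\le\sqrt\delta$ on $[0,1]$. For $x_e\ge1$ it follows from $|f'|\le n$ on $[\frac12,n]$. The sum in (3) is therefore within $2n^{-3}$ of $\sum_ef(x_e)$. The same bound holds for the placements in (a).

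Suppose $x$ does not have the Euclidean histogram $E$. By Lemmas 1–3, $G_t(x)\le G_t(E)$ for all $t$, and the difference is at least 1 for some $t<r$. Since $\kappa_t\ge1/(t+1)\ge1/n$, we get $\sum_ef(x_e)\ge f(E)+1/n$. As $1/n>4n^{-3}$, the placements in (a) are cheaper, a contradiction.

So $x$ has histogram $E$. By Lemma 5, the spanning tree is $T$ up to renaming. ■

*Proof of Theorem 10:* By Lemma 12, the optimal cost of $\mathcal I_\gamma$ is within $2n^{-6}$ of $\alpha+\beta\gamma$ plus the sum of the $\gamma m$ smallest request prices. Let $O_\gamma$ estimate this optimum within 1, and put
$$\sigma_k=\frac{O_{\gamma_k+1}-O_{\gamma_k}}{m}.$$
By Lemma 11, $\sigma_k$ is within $4/m$ of $\beta/m+\pi_0+\Theta_k$. By (1), $B(\sigma_k-\sigma_1)$ is then within $8B/m\le1/32$ of $B\Theta_k$. By (2), $B\Theta_k$ is within $1/32$ of the $k$th smallest subset sum of the $w_i$. Rounding recovers that sum from four instances of polynomial size. ■

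The same construction gives an unconditional lower bound on the size of optimal solutions.

*Corollary 13:* For every $h\ge2$ there is an instance with $O(h^2)$ bits and two consecutive request sizes in which every ECF-optimal placement has at least $2^{h-1}$ distinct piece sizes.

*Proof:* Take $L=2h$ and $w_i=w_{h+i}=2^{i-1}$ for $1\le i\le h$. Choose $k$ so that the $k$th smallest subset sum is $2^h-1$, and consider an optimal placement of $\mathcal I_{\gamma_k}$.

By Lemma 12, exchanging the positions of two requests cannot lower the total price of the long requests by more than $4n^{-6}<1/(2B)$. By (2), a regular request whose label has weight different from $2^h-1$ has a price more than $1/(2B)$ away from the threshold $\pi_0+\Theta_k$. Hence it is long if that weight is below $2^h-1$, and it is not long if that weight is above $2^h-1$.

Consider one of the copies of $X_{h+1}$ used in defining the regular requests of $T$. Its $g'$ regular requests share the part of their labels in $\{h+1,\dots,2h\}$. Let $s$ be the weight of that part. The weights of the remaining parts are spread evenly over $0,\dots,2^h-1$. The copy has at most $g'\eta/(1-\eta)<g'/2^h$ irregular requests. So its number of long requests lies in
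$$\Big[(2^h-1-s)\,g'/2^h,\ \ (2^h+1-s)\,g'/2^h\Big).$$

Restrict attention to the copies attached inside $Z_{h+1}$. Each is joined to the rest of $T$ by a single piece, whose size is an injective function of the number of long requests in the copy. The restriction fixes only the parity of $s$, so $2^{h-1}$ values of $s$ occur. Their intervals are disjoint, so the joining pieces have distinct sizes. ■

## V. General Case

Now the provider also chooses $m$ and pays an integer $\rho\ge0$ per PM. Let $N(n,m)$ be the optimal N-cost on $m$ PMs. Li et al. [13] conjectured, from simulations of a heuristic, that the total cost is unimodal in $m$. For optimal placements with one request size, a stronger property holds.

*Theorem 14:* (a) With one request size, $\rho m+N(n,m)$ is convex over the feasible values of $m$, for every concave cost and for DCF.

(b) For every fixed number of sizes, the minimum total cost is computable in polynomial time under CCF and DCF.

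(c) Computing the minimum total cost is NP-hard under E-DCF with three sizes. Computing it within additive error 1 is #P-hard under ECF with two sizes.

*Proof:* (a) Doubling $n$ and $m$ doubles every multiplicity in the histogram of Algorithm 1. By Theorem 4, $N(2n,2m)=2N(n,m)$. Placing two solutions side by side gives
$$N(2n,2m)\le N(n,m-1)+N(n,m+1).$$
This is convexity. The case of DCF follows from the identity in Theorem 6.

(b) In the proof of Theorem 6, let the PM coordinate of both polytopes range over $[1,n]$, and let $1\le g\le m$. The total cost is an affine function of $m$ and $g$. Add an upper bound on it to $\mathcal Q$, and use binary search on the bound.

(c) Let $W$ be the total demand. Both N-costs lie in $[0,W^2]$. Taking $\rho=W^2+1$ forces the smallest feasible $m$. The instances of Theorems 7 and 10 are tight, so those theorems apply. ■

## VI. Evaluation

We report no simulations. The following two instances can be checked by hand.

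### A. One Request Size

Take $n=8$, $r=5$, $m=5$ and $c=8$, as in [13]. Exponents denote multiplicities.

| Placement | Histogram | $G_1,\dots,G_4$ | CCF | E-DCF |
|---|---|---|---|---|
| Algorithm 1 | $5^5\,3^3\,2^2\,1^2$ | 28, 18, 10, 5 | 12 | 19 |
| PMs filled in order | $5^4\,4^2\,3^2\,2^2\,1^2$ | 28, 18, 10, 4 | 12 | 20 |

Both placements minimize the number of pieces. By Lemma 1, the second costs exactly $\kappa_4$ more under every concave $f$. Piece counting thus leaves the histogram undetermined, whereas strict concavity fixes it.

### B. Three Request Sizes

The smallest input to the construction of Theorem 7 is $w_0=w_1=1$. It gives $M=4$, $y_1=5$, $u=6$ and $r=11$. There are 12 PMs of capacity 10561. The requests are 10 of size 10555, one of size 480, and 1882 of size 11. In a placement with histogram $E^*$, the two PMs without fillers have loads
$$1+960\cdot11\qquad\text{and}\qquad5+480+916\cdot11.$$
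They separate the pieces $y_0=1$ and $y_1=5$, which solves the PARTITION instance.

## VII. Related Work

Meng et al. [18] studied VM placement with known traffic. The model used here, its first three cost functions and Algorithm 1 are due to Li et al. [13], who argued separately that the algorithm is optimal for CCF and for E-DCF. Theorem 4 covers all concave costs and adds the uniqueness on which our reductions rely. The minimum number of pieces for uniform marginals also appears in work on doubly stochastic arrays [14]. Approximation algorithms for packing with fragmentation are given in [12] and [20]. Balanced partitioning of disjoint cliques, which is the E-DCF problem, underlies the hardness result of Andreev and Räcke [1].

High-multiplicity encodings were studied by Hochbaum and Shamir [8]. McCormick et al. [17] solved bin packing with two sizes, and Goemans and Rothvoss [7] solved it with any fixed number. Theorem 6 is a direct application of their work. Theorems 7 and 10 show that it has no analogue for general concave splitting costs unless P = NP. Corollary 13 shows unconditionally that the small-support theorem of Eisenbrand and Shmonin [5] has no such analogue.

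Minimum-entropy coupling is NP-hard for explicitly listed marginals [11]. It has greedy and majorization-based approximations [10], [2], and approximation schemes due to Compton [3] and Wang [22]. On two uniform marginals, Algorithm 1 produces the greedy coupling, so Theorem 4 shows that this coupling is exactly optimal there. On tight instances, minimizing E-DCF amounts to maximizing the Rand index of two clusterings with given cluster sizes, a question raised by Hubert and Arabie [9]. The earlier hardness proofs that we know for these problems all use an unbounded number of distinct sizes.

Manders and Adleman [15] found NP-hard problems whose input is a bounded number of integers. The idea of storing a long instance in one continued fraction comes from the work of Nguyen and Pak [19] on short Presburger sentences. There the fraction is decoded by quantifiers, while here it is decoded by the optimal placement. Taşkesen et al. [21] read knapsack counts from the optimal values of a linear transport problem, which resembles the last step of Theorem 10. Their input describes a product distribution explicitly, whereas ours consists of six integers.

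## VIII. Conclusion

We studied exact VM placement on identical PMs with few request sizes and binary-encoded input. With one size, a single placement is optimal for every concave cost. Strict concavity forces the piece sizes of that placement, and this rigidity makes slightly richer instances hard. Three sizes give NP-hardness for every strictly concave cost, and two consecutive sizes give #P-hardness for the entropy cost. CCF and DCF remain polynomial for any fixed number of sizes. Among the four cost functions considered, the one case we leave open is E-DCF with exactly two sizes.
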